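# The Exact Sustained Error of the Robbins–Monro Algorithm Under Persistent Disturbances in Infinite-Dimensional Hilbert Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kulkarni and Horn characterized convergence of the Robbins–Monro algorithm by an inequality on the noise that must hold for every pair of positive constants $\alpha,\beta$. We ask what the inequality guarantees when it is known for one pair only. For bounded functions with a prescribed restoring force, and vanishing gains with infinite sum, we give a formula for how far from the zero such noise can hold the iterates forever. The formula is exact in infinite-dimensional Hilbert space, where it also gives the worst limit superior of the error within a factor of three. It is the limit of the values in $\mathbb R^d$, and is correct within a factor of 15 for every $d\ge2$. The scalar value, also found, can be arbitrarily smaller. The proof rests on a sharp quantitative form of the equivalence between the inequality and the decomposition condition.**

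## I. INTRODUCTION

The Robbins–Monro algorithm [13] seeks the zero $x^*$ of a function $f$ on a real Hilbert space $\mathbb H$ through the recursion

$$x_{n+1}=x_n-a_n(f(x_n)+e_n) \tag{1}$$

with gains $a_n>0$ and noise $e_n\in\mathbb H$. Kulkarni and Horn [7] treated the noise as the choice of an adversary, and recast the condition of Kushner and Clark [8] as follows.

*Definition 1 (Kulkarni–Horn Condition):* The noise satisfies (KC′) if, for all $\alpha,\beta>0$, the inequality

$$\Big|\sum_{n\in I}a_ne_n\Big|<\alpha\sum_{n\in I}a_n+\beta \tag{2}$$

fails for only finitely many members $I$ of any family of nonoverlapping intervals.

Suppose that $a_n\to0$ and $\sum a_n=\infty$, and that $f$ is bounded, is continuous at its zero, and has a restoring force bounded below away from it. Then $x_n\to x^*$ iff (KC′) holds [7]. Wang, Chong, and Kulkarni [16] proved that (KC′) is equivalent to several other conditions. One is the decomposition condition, which asks that $a_ne_n=a_ng_n+r_{n+1}-r_n$ with $g_n\to0$ and $r_n\to0$.

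Noise that violates (KC′) is called persistently disturbing in [7]. Such noise may still obey (2) for a particular pair $(\alpha,\beta)$, which then measures the resources of the adversary. How much error do these resources buy?

Nonvanishing noise has been studied before. Chen, Guo, and Gao [3] and Benaïm, Hofbauer, and Sorin [1] give robustness results, in which small averaged noise causes small error. Tadić and Doucet [14] bound the error of gradient algorithms by powers of the size of a bias added to Kushner–Clark noise; see also [11] and [12] for bounded biases. Noise of this last kind obeys (2) with $\beta$ arbitrarily small. Explicit constants with $\beta>0$ occur in the proof of Lemma 3 of [7], but their order is not sharp. We know of no earlier determination of the worst error when both $\alpha$ and $\beta$ are positive.

In this paper we find the worst value of $\liminf|x_n-x^*|$ in infinite dimensions and on the line, for the bounded functions of [7] with a prescribed restoring force. On the line, $\alpha$ and $\beta$ act separately. From dimension two on they interact, and the error can diverge with exponent $3/2$ as $\alpha$ approaches the restoring force. We also find the best dimension-free bounds on $g_n$ and $r_n$ that follow from (2).

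The tools are classical. The scalar form of (2) is a two-sided version of the burstiness constraint of Cruz [4], and our scalar decomposition uses McShane's formula [9]. Helices in Hilbert space go back to Kolmogorov [6] and to von Neumann and Schoenberg [15]. Combining Kirszbraun's theorem [5] with Hilbertian embeddings is a known method of extension, and extension is a known route to Lipschitz approximation [2], [10]. Our contribution is to identify the extremal curve for (2), to compute the resulting tradeoff, and to show that (1) realizes it without loss.

## II. NOISE LEVELS AND MAIN RESULT

Put

$$t_n=\sum_{i<n}a_i,\qquad w_n=\sum_{i<n}a_ie_i,$$

and think of $w_n$ as the position of a curve at time $t_n$. Then (2) bounds the chords of this curve. On the line, such a curve stays near one of speed $\alpha$, so the noise is a bias plus a bounded jitter. In the plane, a curve can run around a large circle at a speed above $\alpha$ and still obey (2), because chords are shorter than arcs. If $f$ carries the iterate around $x^*$, this turning noise can push outward at all times with a force greater than $\alpha$.

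In infinite dimensions the adversary can use its whole allowance on every interval. Indeed, the three terms of

$$(\alpha T+\beta)^2=\alpha^2T^2+2\alpha\beta T+\beta^2$$

are the squared chords of a line, a Wiener helix, and a scaled orthonormal sequence. Every curve with the same chord bound is a nonexpansive image of their orthogonal sum. Smoothing this one curve will give the upper bound, and approximating it by finitely many circular motions will give the lower bound.

*Definition 2 (Level):* The noise has level $(\alpha,\beta)$ if for all $\alpha'>\alpha$ and $\beta'>\beta$ there is an $n_0$ such that

$$|w_m-w_n|\le\alpha'|t_m-t_n|+\beta'\qquad(m,n\ge n_0). \tag{3}$$

If intervals violating (3) start arbitrarily late, a nonoverlapping sequence of them can be selected. Hence (KC′) holds iff the noise has every positive level.

*Definition 3 (Splitting):* For $\gamma,R\ge0$, the noise splits at $(\gamma,R)$ if, for all large $n$,

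$$a_ne_n=a_ng_n+r_{n+1}-r_n,\qquad |g_n|\le\gamma,\quad |r_n|\le R.$$

Fix $\alpha,\beta,K>0$ and a continuous nondecreasing function $h:(0,\infty)\to(0,K]$. For $\gamma>\alpha$ and for $0\le\gamma<\mu\le K$, respectively, define

$$R_0(\gamma)=\frac\beta2\sqrt{\frac{2\gamma^2-\alpha^2}{\gamma^2-\alpha^2}},\qquad
S(\gamma,\mu)=\frac{\mu\sqrt{K^2-\gamma^2}+\gamma\sqrt{K^2-\mu^2}}{\mu^2-\gamma^2}.$$

Set

$$\rho(\mu)=\min_{\alpha<\gamma<\mu}R_0(\gamma)S(\gamma,\mu),\qquad
\delta^*=\inf\{\delta>0:\rho(h(\delta))\le\delta\}, \tag{4}$$

with $\rho(\mu)=\infty$ for $\mu\le\alpha$ and $\inf\emptyset=\infty$.

**Theorem 1:** Consider the conditions

- A1) $|f(x)|\le K$ for all $x$;
- A2) $a_n>0$, $a_n\to0$, and $\sum a_n=\infty$;
- B1) $\langle f(x),x-x^*\rangle\ge h(|x-x^*|)\,|x-x^*|$ for all $x\ne x^*$.

Fix gains satisfying A2). Define the sustained error and the peak error of (1) by

$$E_-(\mathbb H)=\sup\,\liminf_n|x_n-x^*|,\qquad E_+(\mathbb H)=\sup\,\limsup_n|x_n-x^*|.$$

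The suprema run over all $f$ satisfying A1) and B1), all $x_1$, and all noise of level $(\alpha,\beta)$. Then the following hold.

a) If $\gamma>\alpha$ and $R>R_0(\gamma)$, every noise of level $(\alpha,\beta)$ in every $\mathbb H$ splits at $(\gamma,R)$. If $\gamma\le\alpha$, or if $\gamma>\alpha$ and $R<R_0(\gamma)$, some bounded noise of that level in some $\mathbb R^d$ does not.

b) For every $\mathbb H$ we have $E_-(\mathbb H)\le\delta^*$, with **equality if $\mathbb H$ is infinite-dimensional**. If $\delta^*<\infty$, then for every $\mathbb H$
$$E_+(\mathbb H)\le\Big(1+\frac{2h(\delta^*)}K\Big)\delta^*.$$

c) $E_-(\mathbb R^d)\to\delta^*$ as $d\to\infty$, and $E_-(\mathbb R^d)\ge\delta^*/15$ for every $d\ge2$. On the line,
$$E_-(\mathbb R)=\max\{\delta_0,\beta/2\},\qquad \delta_0=\inf\{\delta>0:h(\delta)>\alpha\}.$$

Some remarks may help in reading the theorem. The computations behind them are in the Appendix.

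Assumption B1) only records the size of the restoring force assumed in [7]. The best constant $h_\delta$ there is nondecreasing in $\delta$, and its average over $[\delta/2,\delta]$ is an admissible $h(\delta)$. Since $\delta^*\to0$ as $\alpha,\beta\to0$, Part b) contains the sufficiency of (KC′). In infinite dimensions $\delta^*\le E_+\le3\delta^*$. If moreover $h(0+)=0$, then $E_+/\delta^*\to1$ as $\alpha,\beta\to0$.

For a constant force $h\equiv\mu>\alpha$, we have $\delta^*=\rho(\mu)$, and

$$\frac{M}{4\sqrt2}\le\rho(\mu)\le\frac{3\sqrt3}2M,\qquad M=\frac{\beta\mu^2\sqrt{K^2-\alpha^2}}{(\mu^2-\alpha^2)^{3/2}}. \tag{5}$$

Thus, if $K>\mu$, the error grows like $(\mu-\alpha)^{-3/2}$ as $\alpha\uparrow\mu$ in every dimension $d\ge2$. On the line it stays equal to $\beta/2$. Even $K=\mu$, which forces $f$ to be radial, gives an unbounded error:

$$\rho(\mu)=\frac{\beta\mu\big(\alpha+\sqrt{2\mu^2-\alpha^2}\big)}{2(\mu^2-\alpha^2)}. \tag{6}$$

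At $\alpha=\mu/4$, (5) shows that the largest $\beta$ compatible with error $\delta$ has order $\delta\mu/K$. The constant produced by Lemma 3 of [7] has order at most $\delta\mu^2/K^2$.

Finally, $\rho(\mu)\to\beta K/(\sqrt2\mu)$ as $\alpha\downarrow0$. For $h(\delta)=\min\{c\delta,K\}$ and $\beta\le K/c$, it follows that $\delta^*\to(\beta K/(\sqrt2c))^{1/2}$. The error is then of order $\sqrt\beta$ from dimension two on, but of order $\beta$ on the line.

## III. PROOF

We take $x^*=0$. The first two lemmas give the upper bounds. The third supplies nearly extremal curves, and the fourth turns suitable curves into runs of (1). The proof of Theorem 1 comes after them.

For $0\le\gamma<\mu\le K$ we write $\psi=\arccos(\gamma/K)$ and $\theta=\arccos(\mu/K)$. Then $0\le\theta<\psi\le\pi/2$, and the subtraction formula for the sine gives

$$S(\gamma,\mu)=\frac1{\sin(\psi-\theta)}\ge\frac K\mu. \tag{7}$$

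In particular, $\rho$ is nonincreasing and $\rho\ge\beta/\sqrt2$. The minimum in (4) exists because the product diverges at both ends of the interval.

The first lemma uses Kirszbraun's theorem: a nonexpansive map from a subset of a Hilbert space into another Hilbert space has a nonexpansive extension to the whole space [5], [2, Ch. 1].

**Lemma 1 (Splitting):** Noise of level $(\alpha,\beta)$ splits at $(\gamma,R)$ whenever $\gamma>\alpha$ and $R>R_0(\gamma)$. If $\mathbb H=\mathbb R$, it suffices that $\gamma>\alpha$ and $R>\beta/2$.

*Proof:* Take $\alpha'\in(\alpha,\gamma)$ and $\beta'>\beta$, and define $\tau>0$ by $\gamma^2=\alpha'^2+\alpha'\beta'/(2\tau)$. As $(\alpha',\beta')\to(\alpha,\beta)$, the quantity $(\beta'^2+\alpha'\beta'\tau)/2$ tends to $R_0(\gamma)^2$. We may therefore assume that it is at most $R^2$.

Let $\xi_n$ be the unit vectors of $\ell^2$. In $\mathbb R\oplus L^2(\mathbb R)\oplus\ell^2$, put

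$$P_n=\Big(\alpha't_n,\ \sqrt{2\alpha'\beta'}\,\mathbf 1_{[0,t_n]},\ \frac{\beta'}{\sqrt2}\,\xi_n\Big).$$

Then $|P_m-P_n|=\alpha'|t_m-t_n|+\beta'$ for $m\neq n$. By (3) and Kirszbraun's theorem, there is a nonexpansive map $\Phi$ from this space into $\mathbb H$ with $\Phi(P_n)=w_n$ for $n\ge n_0$.

For $t\ge0$, let $\kappa_t(s)=\frac12\operatorname{sgn}(t-s)e^{-|t-s|/\tau}$ and

$$Q(t)=\Big(\alpha't,\ \sqrt{2\alpha'\beta'}\,(\mathbf 1_{[0,t]}-\kappa_t),\ 0\Big).$$

The jumps of $\mathbf 1_{[0,t]}$ and $\kappa_t$ at $s=t$ cancel. Their difference has $t$-derivative $e^{-|t-s|/\tau}/(2\tau)$, whose squared $L^2$ norm is $1/(4\tau)$. Hence $Q$ is $\gamma$-Lipschitz. Since $\|\kappa_t\|_2^2=\tau/4$, we also have

$$|P_n-Q(t_n)|^2=\frac{\alpha'\beta'\tau+\beta'^2}2\le R^2.$$

Thus $c_n=\Phi(Q(t_n))$ satisfies $|c_{n+1}-c_n|\le\gamma a_n$ and $|w_n-c_n|\le R$ for $n\ge n_0$. Take $g_n=(c_{n+1}-c_n)/a_n$ and $r_n=w_n-c_n$.

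On the line, apply (3) with $\alpha'=\gamma$ and $\beta'=2R$. The same two inequalities then hold for $c_n=\sup_{m\ge n_0}(w_m-\gamma|t_m-t_n|)-R$. □

The second lemma shows that, once the jitter $r_n$ is removed, an iterate far from the zero moves inward.

**Lemma 2 (Descent):** Assume A1), A2), and B1), and let the noise split at $(\gamma,R)$. Suppose that $\mu=h(\delta)>\gamma$ and $R\,S(\gamma,\mu)<\delta$. Then

$$\liminf|x_n|\le\delta,\qquad\limsup|x_n|\le\delta+2R.$$

If $\mathbb H=\mathbb R$, the hypothesis $RS<\delta$ may be replaced by $R<\delta$.

*Proof:* For large $n$, the sequence $z_n=x_n+r_n$ satisfies $z_{n+1}=z_n-a_n(f(x_n)+g_n)$.

Suppose $|x_n|\ge\delta$. Then $|z_n|\ge\delta-R>0$, and the angle between $x_n$ and $z_n$ is at most $\varphi=\arcsin(R/\delta)$. By (7), $\varphi<\psi-\theta$. The component of $f(x_n)$ along $x_n$ is at least $\mu$, so its orthogonal component has norm at most $\sqrt{K^2-\mu^2}$. Therefore

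$$\Big\langle f(x_n)+g_n,\frac{z_n}{|z_n|}\Big\rangle\ge\mu\cos\varphi-\sqrt{K^2-\mu^2}\sin\varphi-\gamma=K\cos(\theta+\varphi)-\gamma=:\eta>0.$$

On the line, $R<\delta$ makes $x_n$ and $z_n$ have the same sign, and the left side is at least $\eta=\mu-\gamma$. In either case

$$|z_{n+1}|^2\le|z_n|^2-2\eta a_n|z_n|+4K^2a_n^2.$$

It follows that $|z_{n+1}|\le|z_n|-\eta a_n/2$ whenever $n$ is large and $|x_n|\ge\delta$.

Since $\sum a_n=\infty$, we must have $|x_n|<\delta$ infinitely often. At those times $|z_{n+1}|\le\delta+R+2Ka_n$, and at all other large times $|z_n|$ decreases. Hence $\limsup|z_n|\le\delta+R$, which gives the second claim. □

The third lemma reproduces the smoothing in Lemma 1 in finite dimensions. A prime on a curve denotes its time derivative.

**Lemma 3 (Finite Helices):** For $1\le j\le J$, let

$$u_j=\frac j{\sqrt J},\qquad b_j^2=\frac{2\alpha\beta\sqrt J}{\pi j^2}+\frac{\beta^2(J+1-j)}{(J+1)^2}. \tag{8}$$

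For $\tau>0$, define curves in $\mathbb R\times\mathbb C^J=\mathbb R^{2J+1}$ by

$$W(t)=\big(\alpha t,\ (b_je^{iu_jt})_j\big),\qquad C(t)=\Big(\alpha t,\ \Big(\frac{b_je^{iu_jt}}{1+\tau^2u_j^2}\Big)_j\Big),\qquad D=W-C.$$

a) For all $s,t$,
$$|W(t)-W(s)|\le\alpha|t-s|+\beta. \tag{9}$$

b) $C''=-D/\tau^2$ and $\langle C',D\rangle=0$. The norms $\gamma_J(\tau)=|C'|$ and $R_J(\tau)=|D|$ do not depend on $t$.

c) As $J\to\infty$, these norms converge, uniformly on compact subsets of $(0,\infty)$, to
$$\gamma_\infty(\tau)=\Big(\alpha^2+\frac{\alpha\beta}{2\tau}\Big)^{1/2},\qquad R_\infty(\tau)=\Big(\frac{\beta^2+\alpha\beta\tau}2\Big)^{1/2}=R_0(\gamma_\infty(\tau)).$$

*Proof:* Put $T=|t-s|$ and $y=T/\sqrt J$. Then

$$|W(t)-W(s)|^2=\alpha^2T^2+2\sum_jb_j^2(1-\cos jy).$$

The periodic function $\sum_{j\ge1}(1-\cos jy)/j^2$ equals $\pi y/2-y^2/4$ on $[0,2\pi]$, so it is at most $\pi y/2$ for all $y\ge0$. The first terms in (8) thus contribute at most $2\alpha\beta T$. The second terms contribute $\beta^2(1-F_J(y)/(J+1))$, where

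$$F_J(y)=1+2\sum_{j=1}^J\Big(1-\frac j{J+1}\Big)\cos jy\ge0$$

is the Fejér kernel. This proves Part a).

The first coordinates of $D$ and $C''$ vanish. In the other coordinates, $C_j'=iu_jC_j$ and $D_j=\tau^2u_j^2C_j$. This proves Part b). Part c) is a computation with Riemann sums, given in the Appendix. □

An *orbit of radius $\ell$ and strength $\mu$* will mean a triple of smooth curves $X,G,W$ in a finite-dimensional subspace of $\mathbb H$ with the following properties. The curve $X$ is Lipschitz, $G=LX$ for a fixed linear map $L$, the curve $W$ satisfies (9), and

$$X'=-G-W',\qquad|X|=\ell,\qquad|G|\le K,\qquad\langle G,X\rangle\ge\mu\ell.$$

**Lemma 4 (Realization):** Assume A2), and suppose that $\mathbb H$ contains an orbit of radius $\ell$ and strength $\mu$. If $0<\delta\le\ell$ and $h(\delta)\le\mu$, then $E_-(\mathbb H)\ge\delta$.

*Proof:* With $\sigma=\delta/\ell\le1$, the curves $\sigma X(t/\sigma)$, $G(t/\sigma)$, $\sigma W(t/\sigma)$ form an orbit of radius $\delta$ and strength $\mu$. So we may assume $\ell=\delta$. Extend $L$ by zero on the orthogonal complement of the subspace.

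Let $f(0)=0$. For $x\ne0$, let $f(x)$ be the projection of $Lx$ onto the nonempty closed convex set

$$\{v:|v|\le K,\ \langle v,x\rangle\ge h(|x|)|x|\}.$$

Then $f$ satisfies A1) and B1), and $f(X(t))=G(t)$. Hence $x_n=X(t_n)$ solves (1) with

$$a_ne_n=W(t_{n+1})-W(t_n)+\int_{t_n}^{t_{n+1}}(G(t)-G(t_n))\,dt.$$

The integral is $O(a_n^2)$ because $G$ is Lipschitz. By (9) and $a_n\to0$, the noise has level $(\alpha,\beta)$. Finally, $|x_n|=\delta$ for all $n$. □

The noise just constructed is bounded, and $|f(x)|\le h(|x|)+|Lx|$. Thus $f$ is continuous at its zero whenever $h(0+)=0$.

**Proof of Theorem 1:**

*Part a):* The positive statement is Lemma 1. Under either hypothesis of the negative statement, there is a $\tau$ with $\gamma_\infty(\tau)>\gamma$ and $R_\infty(\tau)>R$. This is because $\gamma_\infty$ takes every value above $\alpha$, while $R_0$ is continuous and diverges at $\alpha$. Fix $J$ with $\gamma_J=\gamma_J(\tau)>\gamma$ and $R_J=R_J(\tau)>R$.

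Let $a_ne_n=W(t_{n+1})-W(t_n)$. This noise is bounded and has level $(\alpha,\beta)$, and $e_n=W'(t_n)+O(a_n)$. By Lemma 3b),

$$\langle C',W'\rangle=|C'|^2-\langle C'',D\rangle=\gamma_J^2+R_J^2/\tau^2.$$

Therefore

$$\frac1{t_m}\sum_{n<m}a_n\langle C'(t_n),e_n\rangle\to\gamma_J^2+\frac{R_J^2}{\tau^2}.$$

Suppose the noise splits at $(\gamma,R)$. We have $|C'(t_{n+1})-C'(t_n)|\le a_nR_J/\tau^2$, so summation by parts bounds the same limit by $\gamma\gamma_J+RR_J/\tau^2$. This is a contradiction.

*Part b), upper bounds:* Let $\delta>\delta^*$ and $\mu=h(\delta)$. Monotonicity of $h$ and $\rho$ gives $\rho(\mu)<\delta$. Choose $\gamma\in(\alpha,\mu)$ and $R>R_0(\gamma)$ with $R\,S(\gamma,\mu)<\delta$. By (7), $R<\delta\mu/K$. Lemmas 1 and 2 give $E_-\le\delta$ and $E_+\le(1+2h(\delta)/K)\delta$. Now let $\delta\downarrow\delta^*$.

*Part b), lower bound:* Let $0<\delta<\delta^*$ and $\mu=h(\delta)$, so that $\rho(\mu)>\delta$. By Lemma 4, it suffices to find an orbit of strength $\mu$ and radius at least $\delta$ in some finite dimension.

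*Case 1 ($\mu\le\alpha$):* For a unit vector $v$, take $X=\delta v$, $G=\mu v$, and $W(t)=-\mu tv$.

*Case 2 ($\mu>\alpha$):* For $J\le\infty$, on the set where $\gamma_J(\tau)<\mu$, let

$$q_J(\tau)=\tau^2\gamma_J(\tau)^2\tan\psi\,\tan(\psi-\theta)-R_J(\tau)^2,\qquad\psi=\arccos\frac{\gamma_J(\tau)}K.$$

Define $\tau_0$ by $\gamma_\infty(\tau_0)=\mu$. As $\tau\downarrow\tau_0$, we have $\psi\to\theta<\pi/2$, so $q_\infty$ has a negative limit. As $\tau\to\infty$, we have $\psi\to\arccos(\alpha/K)\in(\theta,\pi/2)$. The first term of $q_\infty$ then grows quadratically and the second linearly. Hence there are $\tau_2>\tau_1>\tau_0$ with $q_\infty(\tau_1)<0<q_\infty(\tau_2)$.

On $[\tau_1,\tau_2]$ we have $R_\infty S(\gamma_\infty,\mu)\ge\rho(\mu)>\delta$. By Lemma 3c), we can fix a finite $J$ such that $\gamma_J<\mu$ and $R_JS(\gamma_J,\mu)>\delta$ throughout this interval, and such that $q_J$ changes sign on it. Let $\tau$ be a zero of $q_J$ there, and write $\gamma=\gamma_J(\tau)$ and $R=R_J(\tau)$.

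With $\lambda=(\tau\gamma/R)\tan\psi$ and the curves of Lemma 3, put

$$X=-(\lambda\tau C'+D),\qquad G=-\Big(C'+\frac\lambda\tau D\Big).$$

Since $C''=-D/\tau^2$ and $D'=W'-C'$,

$$X'=\frac\lambda\tau D+C'-W'=-G-W'.$$

In the orthonormal frame $(-C'/\gamma,\,-D/R)$, the two vectors have coordinates

$$G=(\gamma,\ \gamma\tan\psi),\qquad X=(\lambda\tau\gamma,\ R)=(R\cot(\psi-\theta),\ R),$$

where the last equality is the equation $q_J(\tau)=0$. Thus $|G|=K$ and $|X|=R\,S(\gamma,\mu)>\delta$. The angle between $G$ and $X$ is $\theta$, so $\langle G,X\rangle=\mu|X|$.

It remains to check that $G=LX$. The first coordinates of $X$ and $G$ in $\mathbb R\times\mathbb C^J$ are $-\lambda\tau\alpha$ and $-\alpha$. The others are

$$X_j=-(i\lambda\tau u_j+\tau^2u_j^2)C_j,\qquad G_j=-(iu_j+\lambda\tau u_j^2)C_j.$$

So a constant diagonal map $L$ serves, and $(X,G,W)$ is the required orbit.

*Part c):* For each $\delta<\delta^*$, the orbit just constructed fits in $\mathbb R^d$ for all large $d$. Together with Part b), this gives $E_-(\mathbb R^d)\to\delta^*$.

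Next let $d\ge2$, $\delta<\delta^*$, and $\mu=h(\delta)$. If $\mu\le\alpha$, Case 1 gives $E_-(\mathbb R^d)\ge\delta$. Otherwise, the Appendix provides a planar orbit of strength $\mu$ and radius at least $\rho(\mu)/15>\delta/15$. Since $h(\delta/15)\le\mu$, Lemma 4 gives $E_-(\mathbb R^d)\ge\delta/15$.

Finally, let $\mathbb H=\mathbb R$. If $\delta>\max\{\delta_0,\beta/2\}$, choose $\gamma\in(\alpha,h(\delta))$ and $R\in(\beta/2,\delta)$. The scalar versions of Lemmas 1 and 2 give $E_-\le\delta$. Case 1 gives $E_-\ge\delta_0$.

To obtain $E_-\ge\beta/2$, set $s_1=0$ and $s_{n+1}=s_n+a_n\sigma_n$, where $\sigma_n=-1$ if $s_n\ge0$ and $\sigma_n=1$ otherwise. We always have $|s_{n+1}|\le\max\{|s_n|,a_n\}$. By A2), $\sigma_{n+1}\ne\sigma_n$ infinitely often, and at such times $|s_{n+1}|\le a_n$. Hence $s_n\to0$.

Take $f(x)=h(|x|)\operatorname{sgn}x$, with $f(0)=0$. Put $x_n=\sigma_n\beta/2$ and define the noise by (1). Then

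$$|w_m-w_n|\le\beta+K|s_m-s_n|,$$

so the noise has level $(\alpha,\beta)$, while $|x_n|=\beta/2$ for all $n$. □

## IV. CONCLUSIONS

For bounded functions with a prescribed restoring force, inequality (2) at a single level determines an explicit worst sustained error in infinite dimensions. This error does not depend on which gains satisfying A2) are used. The same helix governs both this error and the sharp passage from (2) to a decomposition of the noise.

Two constants are not determined here. The peak error in infinite dimensions is found only within the factor $1+2h(\delta^*)/K$. The sustained error in a fixed dimension $d\ge2$ is found only within a factor of 15. It would also be natural to replace $\alpha T+\beta$ by the chord functions of other helices, such as fractional powers of $T$.

## APPENDIX

*Proof of Lemma 3c):* By definition,

$$\gamma_J^2=\alpha^2+\sum_j\frac{b_j^2u_j^2}{(1+\tau^2u_j^2)^2},\qquad R_J^2=\sum_j\frac{b_j^2\tau^4u_j^4}{(1+\tau^2u_j^2)^2}.$$

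The first term in (8) equals $2\alpha\beta J^{-1/2}/(\pi u_j^2)$. Its contributions are therefore Riemann sums of mesh $J^{-1/2}$ on $[0,\sqrt J]$. The integrands are dominated by a multiple of $(1+\tau^2u^2)^{-1}$, so the sums converge to

$$\frac{2\alpha\beta}\pi\int_0^\infty\frac{du}{(1+\tau^2u^2)^2}=\frac{\alpha\beta}{2\tau},\qquad\frac{2\alpha\beta}\pi\int_0^\infty\frac{\tau^4u^2\,du}{(1+\tau^2u^2)^2}=\frac{\alpha\beta\tau}2.$$

The second terms in (8) are each at most $\beta^2/J$, and their sum tends to $\beta^2/2$. Moreover $\sum_j(1+\tau^2u_j^2)^{-1}=O(\sqrt J)$. These terms thus contribute $o(1)$ to $\gamma_J^2$. Since $0\le1-y^2/(1+y)^2\le2/(1+y)$ for $y\ge0$, they contribute $\beta^2/2+o(1)$ to $R_J^2$.

This proves pointwise convergence. The functions $\gamma_J$ and $R_J$ are monotone in $\tau$ and have continuous limits, so the convergence is locally uniform.

*The Planar Orbit and (5):* Let $\alpha<\mu\le K$, and put $\Delta=\mu^2-\alpha^2$ and $k=\sqrt{K^2-\mu^2}$. At $\gamma^2=\alpha^2+\Delta/3$,

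$$R_0(\gamma)\le\frac{\beta\mu}2\sqrt{\frac3\Delta},\qquad S(\gamma,\mu)\le\frac{3\mu\sqrt{K^2-\alpha^2}}\Delta.$$

This gives the upper bound in (5).

Now set $u=2(2\Delta)^{3/2}/(\beta\mu^2)$ and $\ell=(k+\sqrt\Delta)/u$. In $\mathbb C$, take

$$X=\ell e^{iut},\qquad G=(\mu-ik)e^{iut},\qquad W'=-X'-G=-(\mu+i\sqrt\Delta)e^{iut}.$$

Only (9) needs checking. With $m=\sqrt{\mu^2+\Delta}$ and $y=u|t-s|/2$,

$$|W(t)-W(s)|-\alpha|t-s|=\frac2u\,(m|\sin y|-\alpha y).$$

The right side is largest at the $y\in(0,\pi/2)$ with $\cos y=\alpha/m$, where $\sin y=\sqrt{2\Delta}/m$. At this point

$$m(\sin y-y\cos y)\le m\sin y\,(1-\cos y)\le m\sin^3y\le\frac{(2\Delta)^{3/2}}{\mu^2}=\frac{u\beta}2.$$

So this is an orbit of strength $\mu$. Since $k+\sqrt\Delta\ge\sqrt{K^2-\alpha^2}$, its radius satisfies

$$\ell\ge\frac M{4\sqrt2}\ge\frac{\rho(\mu)}{6\sqrt6}>\frac{\rho(\mu)}{15}.$$

Lemma 4 and the upper bound in Part b), applied with $h\equiv\mu$, give $\ell\le\rho(\mu)$. This yields the lower bound in (5).

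*Special Cases:* If $K=\mu$ and $s=\gamma^2-\alpha^2$, then

$$(R_0S)^2=\frac{\beta^2\mu^2}{4\Delta}\Big(\frac{\alpha^2}s+\frac{2\Delta+\alpha^2}{\Delta-s}\Big).$$

By the Cauchy–Schwarz inequality, the minimum of the bracket over $0<s<\Delta$ is $(\alpha+\sqrt{2\Delta+\alpha^2})^2/\Delta$. This gives (6).

In general, $R_0\ge\beta/\sqrt2$ and $S\ge K/\mu$. Both bounds are approached at $\gamma=\sqrt{\alpha\mu}$ as $\alpha\downarrow0$, so $\rho(\mu)\to\beta K/(\sqrt2\mu)$.
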